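\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CDF}{\mathrm{CDF}}

\begin{document}

\title{Combinatorial Data Fusion on Quotient-closed Classes:\\
Approximability in Quasi-polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{Combinatorial data fusion}, also known as Steiner multicut, asks for a set of edges of minimum weight whose removal from a graph disconnects each of an explicit list of \textit{forbidden sets}. We classify this problem according to the hypergraph of forbidden sets, with no restriction on the graph or on the sizes of the sets. To each class of hypergraphs closed under \textit{quotients} (deleting and identifying vertices) we attach an index $\rho \in \{1,2,\ldots,\infty\}$, determined by the matchings and sunflowers in the class. If $\rho$ is finite, there is a $(\rho+2+\epsilon)$-approximation in quasi-polynomial time, while a ratio below $\rho-1$ is NP-hard for $\rho \geq 3$. If $\rho$ is infinite, the problem contains general multicut, or set cover of every frequency. So for these classes, and in quasi-polynomial time, multicut and set cover are the only obstructions to a constant factor. We also identify the classes which can be solved exactly in quasi-polynomial time, assuming that NP cannot. The main tool is a covering theorem for the independent sets of hypergraphs which exclude a matching and a sunflower as quotients.
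\end{abstract}

\section{Machine learning context}

\subsection{Prohibitions in vertex labelling}
Darling, Harris, Phulara \& Proos \cite{dar} introduced combinatorial data fusion as a model for labelling objects when data sources disagree. Their model places two structures on the objects.
\begin{enumerate}
\item \textbf{Evidence:} a weighted graph, whose edges suggest that their endpoints share a label.
\item \textbf{Prohibitions:} a hypergraph of forbidden sets, none of which may be labelled uniformly.
\end{enumerate}
The task is to obey the prohibitions while discarding as little evidence as possible.

Two hard problems appear in \cite{dar} as special cases. Forbidden pairs give multicut, and evidence in the form of a tree gives set cover. On the other hand, instances with two forbidden sets can be solved exactly, and multiway cut has a constant factor approximation. The authors ask when two labels suffice for an optimum \cite[Section 4.5]{dar}, and raise the question of how the approximation ratio depends on the forbidden sets \cite[Section 7.1]{dar}.

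\subsection{Which prohibitions are hard to enforce?}
In an application the evidence is unpredictable, but the prohibitions tend to have a known form. We therefore fix a class of forbidden hypergraphs, and let the graph be arbitrary. The class is assumed to be closed under dropping objects and merging compatible objects.

One number $\rho$, defined in Section \ref{s:quot}, turns out to determine the best ratio attainable in quasi-polynomial time, up to an additive constant. Table \ref{t:main} summarizes the result, which is stated in full as Theorem \ref{t:class}.

\begin{table}
\centering
\begin{tabular}{|c|c|c|}
\hline
Class & Quasi-polynomial algorithm & NP-hard ratio \\
\hline
$\rho = 1$, no triangle & exact & -- \\
$\rho = 1$, triangle & $2$ & some constant $>1$ \\
$2 \leq \rho < \infty$ & $\rho+2+\epsilon$ & $\max\{1.36,\ \rho-1-\epsilon\}$ \\
$\rho = \infty$ & -- & every constant \\
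\hline
\end{tabular}
\caption{Minimizing discarded weight, for a quotient-closed class of explicitly listed forbidden hypergraphs.} \label{t:main}
\end{table}

\subsection{Example: categories with their own exclusion rules} \label{s:example}
Suppose some vertices stand for product categories, and any two of these form a forbidden set. Each category also has its own arbitrary list of rules. A rule names at most $r$ products which cannot all belong to that category, and so gives a forbidden set of size at most $r+1$.

These hypergraphs can have exponentially many maximal independent sets, and many disjoint forbidden sets. They form a class with $\rho = r$. One may add a capacity limit on each label, which creates forbidden sets of unbounded size, without changing $\rho$. See Section \ref{s:flowers}.

\subsection{Scope of the present work}
Our algorithms are deterministic, but their running time is quasi-polynomial rather than polynomial. The rows of Table \ref{t:main} are therefore separated under the assumption that NP has no quasi-polynomial time algorithms. Forbidden sets are listed in the input, and not supplied by an oracle. Ratios refer to the weight discarded, and not to the weight retained.

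\section{Problem statement}

\subsection{Combinatorial data fusion problem}
A \textbf{forbidden hypergraph} $H = (V, \cF)$ consists of a finite set $V$ and a family of subsets of size at least two, none containing another. A subset of $V$ is \textbf{dependent} if it contains a member of $\cF$, and \textbf{independent} otherwise. We do not distinguish between hypergraphs which differ only in the names of vertices, or in vertices lying in no forbidden set.

An instance $(V, E, w, \cF)$ consists of $H$ and a graph $(V,E)$ with positive rational weights. A \textbf{coloring} is a partition of $V$. It is \textbf{proper} if every color class is independent. Its \textbf{cost} is the weight of the edges joining different classes. We seek a proper coloring of minimum cost, denoted $\OPT$. Write $\delta(X)$ for the weight of the edges with exactly one endpoint in $X$.

Throughout, $N := |V| + |\cF|$, and we assume $N \geq 3$. Running times omit a factor polynomial in the bit length of the weights. \textbf{Quasi-polynomial} means $\exp((\log N)^{O(1)})$.

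\subsection{Quotients of a forbidden hypergraph} \label{s:quot}
Take disjoint non-empty independent sets $X_1, \ldots, X_n$ of $H$, called \textbf{blocks}, which need not cover $V$. The corresponding \textbf{quotient} of $H$ is the hypergraph on $\{1, \ldots, n\}$ whose forbidden sets are the minimal $I$ for which $\bigcup_{i \in I} X_i$ is dependent. Merging a block into one vertex is natural here, since heavy edges inside the block have the same effect.

A class $\cH$ is \textbf{quotient-closed} if it contains all quotients of its members. Let $\CDF(\cH)$ denote the problem restricted to instances with $H \in \cH$. Three kinds of hypergraph will matter.
\begin{enumerate}
\item The \textbf{triangle} $K_3$ has three vertices, and every pair is forbidden.
\item The \textbf{matching} $M_k$ consists of $k$ disjoint forbidden pairs.
\item The \textbf{sunflower} $S_{k,r}$ consists of $k$ forbidden sets of size $r+1$, which share one vertex and are otherwise disjoint.
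\end{enumerate}

\begin{definition}
The \textbf{index} $\rho$ of a quotient-closed class $\cH$ is $\infty$ if $M_k \in \cH$ for every $k$. Otherwise
\[
\rho := \sup \big( \{1\} \cup \{ r \geq 2 : S_{k,r} \in \cH \text{ for every } k \} \big).
\]
\end{definition}

\subsection{Classification theorem}

\begin{theorem} \label{t:class}
Let $\cH$ be a quotient-closed class of index $\rho$, let forbidden sets be listed explicitly, and fix $\epsilon > 0$.
\begin{enumerate}
\item If $\rho = 1$ and $K_3 \notin \cH$, then $\CDF(\cH)$ can be solved exactly in time $N^{O(\log N)}$.
\item If $\rho = 1$ and $K_3 \in \cH$, then $\CDF(\cH)$ is APX-hard, and has a 2-approximation in time $N^{O(\log N)}$.
\item If $2 \leq \rho < \infty$, then $\CDF(\cH)$ has a $(\rho+2+\epsilon)$-approximation in quasi-polynomial time. Even on trees, it is NP-hard to approximate within $\max\{1.36, \rho-1-\epsilon\}$, and within $\rho - \epsilon$ assuming the Unique Games Conjecture.
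\item If $\rho = \infty$, then $\CDF(\cH)$ is NP-hard to approximate within any constant.
\end{enumerate}
Constants in the running times depend on $\cH$ and $\epsilon$.
\end{theorem}

\textbf{Remark: } The algorithms are the new part. The lower bounds are short reductions from results quoted in Section \ref{s:hard}. When $\cH$ contains all matchings, part 4 uses the recent preprint \cite{oai}. Without that preprint, this case follows from the Unique Games Conjecture by \cite{cha}.

\subsection{Special cases and earlier work}
Klein, Plotkin, Rao \& Tardos \cite{kprt} studied the unrestricted problem under the name \texttt{Steiner multicut}. Gupta, Nagarajan \& Ravi \cite{gnr}, improving on \cite{nr}, gave a polynomial time $O(\log |V| \log |\cF|)$-approximation.

The closest work concerns \texttt{multicut}, where $H$ is a graph. Chekuri \& Madan \cite{che} give a polynomial time 2-approximation when $H$ has no induced matching of a fixed size. They list the maximal independent sets, of which there are polynomially many by Balas \& Yu \cite{bal}, and use them as labels in the algorithm of Kleinberg \& Tardos \cite{kt}. We borrow this reduction. Focke, H\"orsch, Li \& Marx \cite{foc} classify the exact complexity of multicut on embedded graphs for \textit{projection-closed} classes of demand graphs. Our closure condition is the hypergraph version of theirs.

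Yolov \cite{yol} extended the bound of Balas \& Yu to hypergraphs with edges of bounded size and no large matching minor. Theorem \ref{t:facets} removes the size restriction, with a somewhat stronger exclusion and a quasi-polynomial bound. When $\rho \geq 2$ no such count is possible, since $S_{k,2}$ has more than $2^k$ maximal independent sets. We shall instead cover every independent set up to a few exceptional vertices, and treat those vertices by linear programming.

\section{Flowers}

\subsection{A common form for the two obstructions} \label{s:flowers}

\begin{definition}
Let $s \geq 2$. A \textbf{$(k,s)$-flower} in $H$ consists of pairwise disjoint vertex sets $C$ and $X_{i,j}$, for $1 \leq i \leq k$ and $1 \leq j \leq s$, such that the \textbf{petals} $P_i := \bigcup_j X_{i,j}$ satisfy:
\begin{enumerate}
\item[(a)] $C \cup P_i$ is dependent for every $i$;
\item[(b)] $C \cup \bigcup_i (P_i \setminus X_{i,j_i})$ is independent for every choice of $j_1, \ldots, j_k$.
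\end{enumerate}
The set $C$, which may be empty, is the \textbf{core}. The $X_{i,j}$ are the \textbf{parts}.
\end{definition}

Conditions (a) and (b) force every part to be non-empty and independent. A $(k,2)$-flower with empty core is the same thing as a quotient $M_k$.

\begin{lemma} \label{l:quot}
If $H$ has a $(k^2, s)$-flower, then $S_{k,s}$ or $M_k$ is a quotient of $H$.
\end{lemma}

\begin{proof}
Divide the petals into $k$ groups of $k$. Suppose the petals of some group have independent union. Then $C \neq \emptyset$. Take $C$ and the parts in this group as blocks. A union of blocks is dependent exactly when it includes $C$ and a whole petal, so the quotient is $S_{k,s}$.

Otherwise make two blocks from each group: the union of its parts $X_{i,1}$, and the union of its other parts. The two blocks of a group have dependent union. One block from each group gives an independent union, by (b). The quotient is $M_k$.
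\end{proof}

Call $H$ \textbf{$(k,r)$-tame} if it has no $(k,r+1)$-flower, and no $(k,2)$-flower with empty core. A class of finite index $\rho$ omits $M_k$ and $S_{k,\rho+1}$ for all large $k$. By Lemma \ref{l:quot},
\begin{equation} \label{e:tame}
\rho < \infty \ \Longrightarrow \ \text{for some } k \geq 2, \text{ every } H \in \cH \text{ is } (k,\rho)\text{-tame}.
\end{equation}

\textbf{Examples: }
\begin{enumerate}
\item The class of Section \ref{s:example} is quotient-closed, since a block holds at most one category. It contains every $S_{k,r}$ and no $S_{k,r+1}$. It omits $M_2$, because two disjoint forbidden sets contain two categories which are forbidden together. Hence $\rho = r$.
\item Give each vertex a size in $[0,1]$, and call a set independent if its total size is at most 1. There is no $(2,2)$-flower, because the sizes of $C \cup P_1$ and $C \cup P_2$ have the same sum as those of $C \cup X_{1,1} \cup X_{2,1}$ and $C \cup X_{1,2} \cup X_{2,2}$. Hence $\rho = 1$.
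\item Impose the prohibitions of two hypergraphs at once. A $(2k,s)$-flower in the result contains a $(k,s)$-flower, with the same core, in one of the two. So fusing prohibitions from two classes gives the larger of the two indices.
\end{enumerate}

\subsection{Shattered families produce flowers}
Let $D_1, \ldots, D_n$ be pairwise disjoint subsets of $V \setminus K$. Say that they are \textbf{$c$-shattered over $K$} if $K \cup Y$ is independent for every $Y \subseteq \bigcup_i D_i$ with at most $c$ vertices in each $D_i$. The empty family is $c$-shattered over $K$ exactly when $K$ is independent.

\begin{lemma} \label{l:shatter}
Let $c, h \geq 1$ be integers, and $L := \lceil 2c \log_2 h \rceil$. Suppose $k^L$ sets $D_i$, each of size at most $h$, are $c$-shattered over $K$, and each $K \cup D_i$ is dependent. Then $H$ has a $(k, c+1)$-flower with core $K$.
\end{lemma}

\begin{proof}
Put $a_0 := c$ and $a_{j+1} := a_j + \lfloor a_j / c \rfloor$. Since $a_j \geq c$, we have $a_{j+1} \geq (1 + \frac{1}{2c}) a_j$, and so $a_L \geq h$.

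Any set of size $y \leq a_{j+1}$ can be divided into $c+1$ pieces, possibly empty, so that removing any one piece leaves at most $a_j$ elements. Indeed each piece needs at least $y - a_j$ elements, and $(c+1)(y - a_j) \leq y$ because $y \leq a_j + a_j/c$.

Take the largest $j \leq L$ such that some $k^{L-j}$ of the $D_i$ are $a_j$-shattered over $K$. The value $j = 0$ qualifies. The value $j = L$ does not, since it would make some $K \cup D_i$ independent. Divide these $k^{L-j}$ sets into $k$ groups of equal size.

No group is $a_{j+1}$-shattered over $K$. So the union of group $g$ has a subset $P_g$, meeting each $D_i$ in at most $a_{j+1}$ vertices, for which $K \cup P_g$ is dependent. Divide each $P_g \cap D_i$ into $c+1$ pieces as above, and let $X_{g,l}$ be the union of the $l$-th pieces. After one part is removed from each $P_g$, at most $a_j$ vertices remain in each $D_i$. This gives condition (b).
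\end{proof}

\section{Covering the independent sets}

\subsection{Goal}
We shall show that, in a tame hypergraph, every independent set is nearly contained in one of quasi-polynomially many independent sets. Small and large forbidden sets need different arguments. Fix $k \geq 2$ and $r \geq 1$, and put
\begin{equation} \label{e:params}
\begin{gathered}
h := \lceil 2k(r+1) \ln (k(r+1)N) \rceil, \\
m := k^{\lceil 2r \log_2 h \rceil}, \qquad
q := \lceil 2 r h^r m \ln N \rceil .
\end{gathered}
\end{equation}
Since $m \leq k \, h^{2r \log_2 k}$, all three are $(\log N)^{O(1)}$. Also $q \geq 8k^2 \ln^2 N$. In this section and the next, $N$ is used only as an upper bound on $|V| + |\cF|$, so the same parameters serve for every induced sub-instance.

\subsection{Small forbidden sets}
Given a few vertices of an unknown independent set $S$, we shall name, inside each small forbidden set which avoids them, a subset of bounded size which is not contained in $S$.

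\begin{lemma} \label{l:small}
Let $1 \leq c \leq r$, let $K$ be independent, and suppose $H$ has no $(k,c+1)$-flower with core $K$. Put
\[
\cD := \{ F \setminus K : F \in \cF, \ |F \setminus K| \leq h \}.
\]
For each $A \subseteq V \setminus K$ with $K \cup A$ independent, one can compute in time $N^{O(q)}$ a family $\Gamma(A)$ of non-empty subsets of $V \setminus (K \cup A)$, each of size at most $c$, so that:
\begin{enumerate}
\item Every $D \in \cD$ disjoint from $A$ contains a member of $\Gamma(A)$.
\item For every independent $S \supseteq K$, there is an $A \subseteq S \setminus K$ with $|A| \leq q$ such that $S$ contains no member of $\Gamma(A)$.
\end{enumerate}
\end{lemma}

\textbf{Remark: } The number of shattered families serves as a potential, as in the disambiguation theorem of Alon, Hanneke, Holzman \& Moran \cite{ahhm}. The set $A$ is analogous to a fingerprint in the container method \cite{bms, sax}.

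\begin{proof}
For $A \subseteq V \setminus K$, let $\Sigma(A)$ consist of those subfamilies of $\cD$ whose members are pairwise disjoint, disjoint from $A$, and $c$-shattered over $K \cup A$. The set $\Sigma(A)$ shrinks as $A$ grows, and contains the empty family when $K \cup A$ is independent. By Lemma \ref{l:shatter}, each family in it has fewer than $m$ members. Hence $|\Sigma(A)| \leq N^m$, and exhaustive search finds $\Sigma(A)$ in time $N^{O(rm)}$.

Put $\eta := 1/(2h^r)$. Let $\Gamma(A)$ consist of the non-empty $Y \subseteq V \setminus (K \cup A)$ with $|Y| \leq c$ and
\[
|\Sigma(A \cup Y)| \leq (1 - \eta) \, |\Sigma(A)| .
\]

\textbf{Property 1: } Suppose $D \in \cD$ is disjoint from $A$, and contains no member of $\Gamma(A)$. Note that $D \neq \emptyset$, as $K$ is independent. Let $\Sigma'$ be the intersection of the sets $\Sigma(A \cup Y)$, over all non-empty $Y \subseteq D$ with $|Y| \leq c$. There are at most $h^r$ such $Y$, and each removes less than a fraction $\eta$ of $\Sigma(A)$. So $|\Sigma'| > |\Sigma(A)|/2$.

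Take $\sigma \in \Sigma'$. The singletons $Y$ show that the members of $\sigma$ are disjoint from $D$. All the $Y$ together show that $\sigma \cup \{D\}$ is $c$-shattered over $K \cup A$. Thus $\sigma \mapsto \sigma \cup \{D\}$ is an injection from $\Sigma'$ into $\Sigma(A) \setminus \Sigma'$, which is a contradiction.

\textbf{Property 2: } Start with $A = \emptyset$. While $S$ contains some $Y \in \Gamma(A)$, add $Y$ to $A$. Each step multiplies $|\Sigma(A)|$ by at most $1-\eta$. Since $K \cup A \subseteq S$, we always have $|\Sigma(A)| \geq 1$. So there are at most $\eta^{-1} m \ln N$ steps, and each adds at most $r$ vertices.
\end{proof}

\subsection{Large forbidden sets}
Once the small forbidden sets are gone, the large ones must overlap heavily. Otherwise random parts would turn $k$ of them into a flower.

\begin{lemma} \label{l:large}
Suppose $H$ has no $(k,r+1)$-flower. Let $K$ and $W$ be disjoint sets, such that every forbidden set inside $K \cup W$ has more than $h$ vertices in $W$. Then one can find in polynomial time a set $R \subseteq W$, with $|R| \leq q$, for which $K \cup (W \setminus R)$ is independent.
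\end{lemma}

\begin{proof}
Let $\cD := \{F \setminus K : F \in \cF, \ F \subseteq K \cup W\}$, and suppose this is not empty. Let $t$ be the largest of $h, 2h, 4h, \ldots$ such that all members of $\cD$ have size at least $t$. Let $\cD' \neq \emptyset$ consist of the members of size less than $2t$.

\textbf{Step I: a frequent vertex: } We claim that some vertex lies in at least a fraction $1/(2k^2)$ of the members of $\cD'$. Suppose not. Draw $D_1, \ldots, D_k$ independently and uniformly from $\cD'$, and let $U := \bigcup_{i<j} (D_i \cap D_j)$. Then
\[
\mathbb{E} |U| \leq \binom{k}{2} \cdot 2t \cdot \frac{1}{2k^2} \leq \frac{t}{2}.
\]
Fix an outcome with $|U| \leq t/2$. The sets $P_i := D_i \setminus U$ are pairwise disjoint.

Place each vertex of each $P_i$ independently and uniformly in one of $r+1$ parts $X_{i,j}$. If $D \in \cD$ and $|D \cap P_i| \geq t/(2k)$, then $D$ misses a given part $X_{i,j}$ with probability at most
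\[
\exp \Big( - \frac{t}{2k(r+1)} \Big) \leq \frac{1}{k(r+1)N}.
\]
There are fewer than $k(r+1)N$ triples $(D,i,j)$. So we may fix the parts in such a way that every $D \in \cD$ with $|D \cap P_i| \geq t/(2k)$ meets every part of $P_i$.

Take $C := K \cup U$ as core. Condition (a) holds because $C \cup P_i \supseteq K \cup D_i$. For (b), let $F$ be a forbidden set inside $C \cup \bigcup_i P_i$. Then $F \setminus K \in \cD$ has at least $t$ vertices, of which at most $t/2$ lie in $U$. So $F$ has at least $t/(2k)$ vertices in some petal, and meets every part of that petal. Hence $F$ lies in none of the sets in (b). We have built a $(k,r+1)$-flower, and this contradiction proves the claim.

\textbf{Step II: greedy removal: } Move a frequent vertex from $W$ to $R$, and repeat until $\cD$ is empty. The hypothesis on $K$ and $W$ persists, and $t$ never decreases. While $t$ is unchanged, each move multiplies $|\cD'|$ by at most $1 - 1/(2k^2)$. So each value of $t$ lasts for at most $\lceil 2k^2 \ln N \rceil$ moves. There are at most $\log_2 N$ values, and $|R| \leq 8k^2 \ln^2 N \leq q$.
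\end{proof}

\subsection{Covering theorem}

\begin{theorem} \label{t:cover}
If $H$ is $(k,r)$-tame, one can compute in time $N^{O(q)}$ a family $\cJ$ of independent sets, such that every independent $S$ satisfies $|S \setminus J| \leq 2q$ for some $J \in \cJ$.
\end{theorem}

\textbf{Remark: } The exceptional vertices are needed even for $S_{k,2}$, where the only exception required is the shared vertex. By contrast, large matchings have no such cover, since each $J$ would serve only quasi-polynomially many of the exponentially many maximal independent sets.

\begin{proof}
Use Lemma \ref{l:small} with $K = \emptyset$ and $c = 1$. For each independent $A$ with $|A| \leq q$, let
\[
W_A := \{ v \in V \setminus A : \{v\} \notin \Gamma(A) \}.
\]
By Property 1, $W_A$ contains no forbidden set of size at most $h$. Lemma \ref{l:large} gives a set $R_A$ of size at most $q$ such that $J_A := W_A \setminus R_A$ is independent. Let $\cJ$ consist of all the $J_A$. Given $S$, choose $A$ by Property 2. Then $S \setminus A \subseteq W_A$, so $S \setminus J_A \subseteq A \cup R_A$.
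\end{proof}

\section{Data fusion algorithm for tame hypergraphs}

\subsection{Solution when few vertices meet all forbidden sets} \label{s:few}
Suppose $r \geq 2$, $0 < \epsilon \leq 1$, $\cF \neq \emptyset$, and $H$ has no $(k,r+1)$-flower. Suppose also that we are given a set $Q$ which meets every forbidden set. It is enough to enclose the vertices of $Q$ in independent color classes, because everything else can share one further color.

Lemmas \ref{l:small} and \ref{l:large} will leave up to $2q$ stray vertices to be removed from each class. We make these cheap by first guessing the expensive removals, in the manner of partial enumeration \cite{svi}. Put $p := \lceil 4q/\epsilon \rceil$. The algorithm tries every combination of the guesses below, and returns the cheapest coloring found.

\begin{enumerate}
\item \textbf{Roots: } Guess a partition of $Q$ into non-empty sets $Q_1, \ldots, Q_d$, and pick $x_i \in Q_i$. For $X \subseteq V \setminus Q_i$ define
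\[
g_i(X) := \min \{ \delta(Z) : Q_i \subseteq Z \subseteq V \setminus X \},
\]
which is found by one minimum cut computation.

\item \textbf{Expensive vertices: } For each $i$, guess $T_i \subseteq V \setminus Q_i$ with $|T_i| \leq p$. For $v \notin Q_i$ put $\Delta_i(v) := g_i(T_i \cup \{v\}) - g_i(T_i)$. Guess one of these values, call it $\theta_i$, and put
\[
K_i := Q_i \cup \{ v \notin Q_i : \Delta_i(v) > \theta_i \}.
\]

\item \textbf{Short constraints: } For each $i$, guess $A_i \subseteq V \setminus K_i$ with $|A_i| \leq q$. Abandon the guess if $K_i \cup A_i$ is dependent. Otherwise compute $\Gamma_i := \Gamma(A_i)$ from Lemma \ref{l:small}, with $K = K_i$ and $c = r$.

\item \textbf{Linear program: } Minimize $\sum_{\{u,v\} \in E} w(\{u,v\}) \, \ell(u,v)$ over pseudometrics $\ell$ on $V$, subject to the following for all $i$:
\begin{align*}
\ell(x_i, x_j) &\geq 1 \quad (j \neq i), &
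\ell(x_i, v) &= 0 \quad (v \in K_i), \\
\ell(x_i, v) &\geq 1 \quad (v \in T_i), &
\sum_{v \in Y} \ell(x_i, v) &\geq 1 \quad (Y \in \Gamma_i).
\end{align*}
Abandon the guess if there is no solution.

\item \textbf{Rounding: } Put $B_i := \{ v : \ell(x_i, v) < \tau \}$, where $\tau \in (0, 1/r]$ is chosen to minimize $\sum_i \delta(B_i)$.

\item \textbf{Repair: } Apply Lemma \ref{l:large} to $K_i$ and $W_i := B_i \setminus (K_i \cup A_i)$, obtaining $R_i$. Let $Z_i$ attain the minimum which defines $g_i( (V \setminus B_i) \cup A_i \cup R_i )$. Output the color classes $Z_1, \ldots, Z_d$ and $V \setminus \bigcup_i Z_i$.
\end{enumerate}

\begin{proposition} \label{p:few}
Under the assumptions of Section \ref{s:few}, the algorithm runs in time $N^{O(|Q| q / \epsilon)}$, and returns a proper coloring of cost at most $(r + \epsilon) \OPT$.
\end{proposition}

\begin{proof}
There are $N^{O(|Q|(p+q))}$ guesses, and each is processed in time $N^{O(q)}$.

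\textbf{Step I: every output is proper: } Since $\tau \leq 1/r \leq 1/2$, the balls $B_i$ are pairwise disjoint. The ball $B_i$ contains $K_i$ and avoids $T_i$. Each $Y \in \Gamma_i$ has at most $r$ vertices, so one of them is at distance at least $1/r$ from $x_i$. Thus $B_i$ contains no member of $\Gamma_i$.

By Property 1 of Lemma \ref{l:small}, every forbidden set inside $K_i \cup W_i$ has more than $h$ vertices in $W_i$. So Lemma \ref{l:large} applies, and
\[
Q_i \subseteq Z_i \subseteq B_i \setminus (A_i \cup R_i) = K_i \cup (W_i \setminus R_i).
\]
Hence the $Z_i$ are disjoint and independent. The last color class avoids $Q$, and is independent too.

\textbf{Step II: a good guess: } Each $g_i$ is monotone, with $g_i(\emptyset) = 0$. It is also submodular. Indeed, if $Z$ and $Z'$ attain $g_i(X)$ and $g_i(X')$, then $Z \cap Z'$ and $Z \cup Z'$ are feasible for $X \cup X'$ and $X \cap X'$ respectively, and $\delta$ is submodular.

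Fix an optimum coloring. Let $S_1, \ldots, S_d$ be its classes which meet $Q$, and take $Q_i := S_i \cap Q$. Then
\[
g_i(V \setminus S_i) \leq \delta(S_i), \qquad \sum_i \delta(S_i) \leq 2 \, \OPT .
\]
Start with $T_i = \emptyset$. While some $v \notin S_i$ has $\Delta_i(v) > \delta(S_i)/p$, add it to $T_i$. Since $g_i(T_i) \leq \delta(S_i)$ throughout, at most $p$ vertices are added. Note that $S_i \neq V$, and take
\[
\theta_i := \max_{v \notin S_i} \Delta_i(v) \leq \delta(S_i)/p .
\]
Then $K_i \subseteq S_i$. Take $A_i$ from Property 2 of Lemma \ref{l:small}, so that $S_i$ contains no member of $\Gamma_i$.

The pseudometric which is 0 within the optimum color classes, and 1 between them, satisfies all the constraints. So this guess is not abandoned, and its linear program has value at most $\OPT$.

\textbf{Step III: cost of rounding: } Put $f_i(v) := \max\{0, 1/r - \ell(x_i, v)\}$. At each vertex at most one $f_i$ is positive. We claim that
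\begin{equation} \label{e:lip}
\sum_i |f_i(u) - f_i(v)| \leq \ell(u,v).
\end{equation}
If at most one index contributes, this is the triangle inequality. Otherwise $f_i(u) > 0$ and $f_j(v) > 0$ for some $i \neq j$, and the left side equals $2/r - \ell(x_i,u) - \ell(x_j,v)$. This is at most $\ell(u,v)$, because $2/r \leq 1 \leq \ell(x_i,x_j)$.

If $\tau$ were uniform on $(0,1/r]$, the ball $B_i$ would separate $u$ from $v$ with probability $r |f_i(u) - f_i(v)|$. By (\ref{e:lip}), the best $\tau$ gives $\sum_i \delta(B_i) \leq r \, \OPT$.

\textbf{Step IV: cost of repair: } The set $A_i \cup R_i$ has at most $2q$ vertices. They lie outside $K_i$, so each has $\Delta_i(v) \leq \theta_i$. Since $T_i \subseteq V \setminus B_i$, submodularity gives
\[
\delta(Z_i) \leq g_i(V \setminus B_i) + 2q \, \theta_i \leq \delta(B_i) + \frac{2q}{p} \, \delta(S_i).
\]
The cost of the output is at most $\sum_i \delta(Z_i) \leq (r + 4q/p) \OPT \leq (r + \epsilon) \OPT$.
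\end{proof}

\subsection{Solution in general}
Kleinberg \& Tardos \cite{kt} give a deterministic polynomial time 2-approximation for uniform metric labelling. As in \cite{che}, we need only the case where each assignment of a label to a vertex is either free or prohibitively expensive.

\begin{lemma}[Kleinberg \& Tardos] \label{l:kt}
Let $\cL$ be a family of subsets which covers $V$. Among the colorings in which every class lies inside a member of $\cL$, one whose cost is at most twice the minimum can be found in time polynomial in $|V|$ and $|\cL|$.
\end{lemma}

\begin{theorem} \label{t:approx}
Fix $k, r \geq 2$ and $0 < \epsilon \leq 1$. For $(k,r)$-tame forbidden hypergraphs, combinatorial data fusion has an $(r+2+\epsilon)$-approximation in time $N^{O(q^2/\epsilon)}$, where $q = (\log N)^{O(1)}$ is given by (\ref{e:params}).
\end{theorem}

\begin{proof}
Take $\cJ$ from Theorem \ref{t:cover}. Let $\cL$ consist of the sets $J \cup Q$, for $J \in \cJ$ and $|Q| \leq 2q$. Every independent set lies inside a member of $\cL$. So Lemma \ref{l:kt} gives a coloring, not yet proper, of cost at most $2 \, \OPT$.

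Each class $U$ of this coloring lies inside a known set $J \cup Q$. Consider the instance induced on $U$, and let $\OPT(U)$ be its optimum. If it has no forbidden set, leave $U$ alone. Otherwise $Q \cap U$ meets all its forbidden sets, and it has no $(k,r+1)$-flower. Proposition \ref{p:few} then splits $U$ into independent sets at cost at most $(r+\epsilon) \OPT(U)$.

An optimum coloring of $V$ restricts to a proper coloring of each $U$, so $\sum_U \OPT(U) \leq \OPT$. The total cost is at most $(2 + r + \epsilon) \OPT$.
\end{proof}

\section{Exact solution and the number of colors}

\subsection{Upper bound on the number of maximal independent sets}
When all large flowers with two parts per petal are excluded, no exceptional vertices are needed.

\begin{theorem} \label{t:facets}
Fix $k \geq 2$. A forbidden hypergraph with no $(k,2)$-flower has $N^{O(\log N)}$ maximal independent sets, and they can be listed in time $N^{O(\log N)}$.
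\end{theorem}

\textbf{Remark: } A matching minor in the sense of \cite{yol} is a $(k,2)$-flower whose parts are single vertices. So when forbidden sets have bounded size, Yolov's results give a polynomial count and listing time. In that case the algorithms in parts 1 and 2 of Theorem \ref{t:class} run in polynomial time.

\begin{proof}
A \textbf{split} is a pair $(F,v)$ with $v \in F \in \cF$. Its two \textbf{sides} are $F \setminus \{v\}$ and $\{v\}$. There are at most $N^2/4$ splits. A family of splits is \textbf{free over $A$} if, whichever side is chosen from each split, the union of $A$ and the chosen sides is independent. Put $L := \lceil 2 \log_2 k \rceil$ and $\mu := k^{L+1}$.

\textbf{Step I: free families have fewer than $\mu$ members: } Suppose $\mu$ splits $(F_i, v_i)$ are free over $\emptyset$, and put $Y_i := F_i \setminus \{v_i\}$. For $j \neq i$, the vertex $v_i$ lies in neither side of split $j$, since that side together with $Y_i$ would contain $F_i$. So the $v_i$ are distinct, and lie outside $\bigcup_j Y_j$.

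Divide the indices into $k^L$ groups of size $k$. For a group $I$, let $C_I$ consist of the vertices lying in $Y_i$ for at least two $i \in I$. The core $C_I$ and the parts $Y_i \setminus C_I$ and $\{v_i\}$, for $i \in I$, are pairwise disjoint and satisfy condition (a). They do not form a flower, so (b) fails. Thus for some $I' \subseteq I$ the set $K_I \cup D_I$ is dependent, where
\[
K_I := C_I \cup \bigcup_{i \in I \setminus I'} Y_i, \qquad D_I := \{ v_i : i \in I' \}.
\]
Put $K := \bigcup_I K_I$. This lies inside $\bigcup_j Y_j$, and is therefore independent. In particular each $D_I$ is non-empty.

Choose one vertex $v_j$ from each $D_I$. For that $j$ we have $K_I \subseteq \bigcup_{i \in I \setminus \{j\}} Y_i$. So $K$ and the chosen vertices lie in a union of one side from each split, which is independent. Hence the $k^L$ sets $D_I$, each of size at most $k$, are 1-shattered over $K$. Lemma \ref{l:shatter} now gives a $(k,2)$-flower, a contradiction.

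\textbf{Step II: halving: } Let $\Phi(A)$ count the families which are free over $A$, including the empty family if $A$ is independent. By Step I, $\Phi(A) \leq N^{2\mu}$, and $\Phi(A)$ is computable in polynomial time. For any split with sides $X$ and $X'$,
\begin{equation} \label{e:half}
\Phi(A \cup X) + \Phi(A \cup X') \leq \Phi(A).
\end{equation}
To see this, note that a family counted on the left is free over $A$, and does not contain this split. A family counted twice stays free over $A$ when this split is added to it.

Let $S$ be a maximal independent set. Start with $A = \emptyset$. While some side $X \subseteq S$ has $\Phi(A \cup X) \leq \Phi(A)/2$, add $X$ to $A$. Since $\Phi(A) \geq 1$, there are at most $2\mu \log_2 N$ steps. We claim that at the end
\begin{equation} \label{e:decode}
S = \{ v \in V : \Phi(A \cup \{v\}) > \Phi(A)/2 \}.
\end{equation}
If $v \in S$, then either $\{v\}$ is a side, or $v$ lies in no forbidden set and does not affect $\Phi$. In both cases $v$ belongs to the right side. If $v \notin S$, maximality gives a split $(F,v)$ with $F \setminus \{v\} \subseteq S$. Then $\Phi(A \cup (F \setminus \{v\})) > \Phi(A)/2$, and (\ref{e:half}) excludes $v$.

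Thus every maximal independent set arises from (\ref{e:decode}) for some union $A$ of at most $2\mu \log_2 N$ sides. There are $N^{O(\log N)}$ such unions, and we try them all.
\end{proof}

\subsection{When two colors suffice}
Here is the answer to the two color question of \cite[Section 4.5]{dar}, in the form where the graph is arbitrary. One direction is the merging argument of \cite[Section 4.4]{dar}.

\begin{proposition} \label{p:two}
Every instance with forbidden hypergraph $H$ has an optimum coloring with at most two colors if and only if $K_3$ is not a quotient of $H$. If this holds, and $H$ also has no $(k,2)$-flower for a fixed $k$, then an optimum can be found in time $N^{O(\log N)}$.
\end{proposition}

\begin{proof}
In an optimum coloring with fewest colors, any two classes have dependent union, since otherwise they could be merged. Three of its classes would be the blocks of a quotient $K_3$.

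Conversely, let $X_1, X_2, X_3$ be such blocks. Join a new vertex to every vertex by an edge of weight 1, and connect each $X_i$ by a path of edges of weight $|V|+1$. The coloring by the three blocks and singletons is proper, and cuts no heavy edge. So an optimum cuts no heavy edge, and must give the blocks three different colors.

For the algorithm, list the maximal independent sets by Theorem \ref{t:facets}. For each pair $S, S'$ of them with $S \cup S' = V$, minimize $\delta(X)$ subject to $V \setminus S' \subseteq X \subseteq S$, by a minimum cut computation. Each coloring $\{X, V \setminus X\}$ so obtained is proper, and every proper 2-coloring is feasible for some pair.
\end{proof}

\section{Limits on approximation} \label{s:hard}

\subsection{Review}
In \texttt{$r$-uniform hitting set}, which is set cover with every frequency equal to $r$, we seek a smallest set meeting each of a given family of $r$-element sets. We use the following results.
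\begin{enumerate}
\item Multiway cut with three terminals is APX-hard (Dahlhaus et al.\ \cite{dah}).
\item It is NP-hard to approximate $r$-uniform hitting set within $1.36$ for $r = 2$ (Dinur \& Safra \cite{ds}), and within $r-1-\epsilon$ for $r \geq 3$ (Dinur, Guruswami, Khot \& Regev \cite{dgkr}). Under the Unique Games Conjecture it is NP-hard within $r - \epsilon$ for $r \geq 2$ (Khot \& Regev \cite{kr}).
\item Multicut is NP-hard to approximate within any constant. Chawla et al.\ \cite{cha} proved this under the Unique Games Conjecture. It follows unconditionally from the theorem of \cite{oai} that Min-UnCut, the problem of deleting fewest edges to make a graph bipartite, is NP-hard within any constant.\footnote{The reduction is standard. Replace each vertex $v$ by a demand pair $v^0, v^1$, and each edge $\{u,v\}$ by $\{u^0,v^1\}$ and $\{u^1,v^0\}$. A solution of Min-UnCut lifts to a multicut of twice the size. A multicut projects to a set of edges which meets every odd cycle.}
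\end{enumerate}

\subsection{Reductions}

\begin{proposition} \label{p:red}
There is a polynomial time reduction to $\CDF(\cH)$, preserving approximation ratios, from:
\begin{enumerate}
\item multiway cut with three terminals, if $K_3 \in \cH$;
\item multicut, if $M_k \in \cH$ for all $k$;
\item $r$-uniform hitting set, if $S_{k,r} \in \cH$ for all $k$. Here the graph produced is a tree.
\end{enumerate}
\end{proposition}

\begin{proof}
The first problem is the case $H = K_3$. For the second, take each demand pair in turn, and attach a new leaf to each of its two vertices by a heavy edge. Forbid this pair of leaves. With $k$ demands, the forbidden hypergraph is $M_k$.

For the third, join a vertex $o$ to each element by an edge of weight 1. For each of the $k$ given sets, attach a new leaf to each of its $r$ elements by a heavy edge, and forbid these $r$ leaves together with $o$. The forbidden hypergraph is $S_{k,r}$.

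In both constructions let one heavy edge outweigh all the light edges together. Cutting all light edges is feasible, so any coloring which cuts a heavy edge can be replaced by a cheaper one which does not. A proper coloring which cuts no heavy edge yields a multicut, or a hitting set, of the same cost. Conversely the components left by a multicut, or by cutting the elements of a hitting set from $o$, form a proper coloring of no greater cost.
\end{proof}

\subsection{Proof of Theorem \ref{t:class}}
\begin{proof}
Suppose $\rho = 1$. By (\ref{e:tame}), there is a fixed $k$ such that no member of $\cH$ has a $(k,2)$-flower. Part 1 is then Proposition \ref{p:two}. For part 2, apply Lemma \ref{l:kt} to the maximal independent sets listed by Theorem \ref{t:facets}. The hardness comes from Proposition \ref{p:red}.

Suppose $2 \leq \rho < \infty$. The algorithm follows from (\ref{e:tame}) and Theorem \ref{t:approx}. The class contains every $S_{k,\rho}$, and hence its quotient $S_{k,2}$. So the hardness of hitting set transfers for both $r = \rho$ and $r = 2$.

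Finally, if $\rho = \infty$, Proposition \ref{p:red} gives a reduction from multicut, or reductions from $r$-uniform hitting set for arbitrarily large $r$.
\end{proof}

\textbf{Open Problem: } \textit{Does every quotient-closed class of finite index have a constant factor approximation in polynomial time? For $\rho \geq 2$, is the additive term 2 in Theorem \ref{t:class} ever necessary?}

\end{document}
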